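# Sharp Sparsity Thresholds for Sinkhorn's Algorithm for Generalized Static Schrödinger Bridges on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Choudhary and Lyu proved that Sinkhorn's algorithm for the generalized static Schrödinger bridge has a dimension-free linear rate when the margins are tame and the weights are within a bounded factor of a positive rank-one matrix. We determine how sparse random weights can be before this conclusion fails. The weights form an $n\times n$ Bernoulli matrix with mean degree $\log^2 n\le d=o(n)$, and we study the worst local rate over all margins whose row and column averages lie in a fixed interval $[s,t]$.

For the KL divergence, the threshold is $\log d\sim\sqrt{\log(t/s)\log n}$. The contraction factor jumps there from $o(1)$ to $1-o(1)$, and we find its exponent on both sides. The same threshold governs convergence from zero initialization. For the binary entropy with $(s+t)^2<4s$, the threshold has the same scale and a different constant. For contingency tables, the tameness boundary is a staircase with steps at $d=n^{1/2},n^{1/3},\dots$. In particular, a spectral gap of the weights, even one tending to $1$, cannot replace positivity.

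## 1. Introduction

Let $W\in\{0,1\}^{n\times n}$, and let $G=(V,E)$ be the bipartite graph joining row $i$ to column $j$ when $W_{ij}=1$. Let $f$ be a $C^2$ function on an interval $(A,B)$ with $f''>0$. A *margin* is a vector $m=(\mathbf r,\mathbf c)\in\mathbb R^V$ whose two parts have equal sums. The associated *generalized static Schrödinger bridge* solves

$$\min_{Z}\sum_{e\in E}f(Z_e)\quad\text{subject to}\quad\sum_{u\sim v}Z_{uv}=m_v\quad(v\in V).\tag{1}$$

Three divergences are of particular interest. First, the KL divergence $f(x)=x\log x-x$ gives matrix scaling. Second, the binary entropy $f(x)=x\log x+(1-x)\log(1-x)$ gives the maximum entropy model for subgraphs of $G$ with prescribed degrees. Third, $f(x)=x\log x-(1+x)\log(1+x)$ gives the typical contingency table with support $G$.

Write $\phi=f'$ and $\Theta=\phi((A,B))$, and let $\psi$ be the convex conjugate of $f$, so that $\psi'=\phi^{-1}$. A *potential* for $m$ is a vector $w=(\alpha,\beta)\in\mathbb R^V$ such that $Z_{uv}=\psi'(w_u+w_v)$ is defined on every edge and has margin $m$. By convexity, $Z$ then solves (1), and $w$ maximizes the dual objective $\langle m,w\rangle-\sum_{uv\in E}\psi(w_u+w_v)$. The generalized Sinkhorn algorithm computes $\beta_k$ and then $\alpha_k$ from

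$$\sum_{i\sim j}\psi'(\alpha_{k-1}(i)+\beta_k(j))=\mathbf c_j,\qquad \sum_{j\sim i}\psi'(\alpha_k(i)+\beta_k(j))=\mathbf r_i.\tag{2}$$

Choudhary and Lyu (2025) analyze the weighted version of (2). Their asymptotic rate is independent of the dimension under two hypotheses. The weights must be within a bounded factor of a positive rank-one matrix. The margin must be *tame*, meaning that the entries of the bridge stay in a fixed compact subset of $(A,B)$. Under conditions on $s$ and $t$, they derive tameness from bounds that here read

$$s\le \hat m_v:=\frac{m_v}{\deg v}\le t\qquad(v\in V).\tag{3}$$

We ask how far the hypothesis on the weights can be relaxed while (3) is kept. The natural substitute for positivity is expansion, and the natural test is a random graph. At mean degree $d\ge\log^2n$, its normalized second singular value is $O(d^{-1/2})$. Nevertheless, for each of the three divergences, a much larger degree turns out to be necessary.

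### 1.1. Contributions

The following hold with high probability for Bernoulli weights with $\log^2n\le d=o(n)$. The margin ranges over all of (3), so it may depend on $W$.

- **KL divergence.** The worst local rate has a sharp threshold at $\log d\sim\sqrt{\log(t/s)\log n}$, and we determine its exponent throughout (Theorem 2.3). Above the threshold, convergence from zero is dimension-free from the first iteration. Below it, inverse polynomial accuracy can require $\exp(c\sqrt{\log n})$ iterations (Theorem 2.4).
- **Binary entropy.** If $(s+t)^2<4s$, the threshold for the local rate is $\log d\sim\sqrt{\tfrac12\log\tfrac{t(1-s)}{s(1-t)}\,\log n}$ (Theorem 2.5).
- **Contingency tables.** For $n^{1/K}\ll d\ll n^{1/(K-1)}$ with an integer $K\ge2$, the boundary for both tameness and a dimension-free local rate is $(1+1/t)^{K+1}=(1+1/s)^K$. This follows from optimal bounds on the potentials for a class of divergences with log-convex $\psi''$ (Theorem 2.7).

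### 1.2. Related works

#### 1.2.1. Tame margins

Barvinok (2010) observed that one heavy row and one heavy column can force a large entry in the typical table. Dittmer, Lyu and Pak (2020) located the transition for such margins. Lyu and Mukherjee (2024) found the phase diagram under (3) for the all-ones weight matrix. Their conditions are $t/s<1+\sqrt{1+1/s}$ for contingency tables and $(s+t)^2<4s$ for the binary entropy.

Our examples propagate Barvinok's construction along a tree. The use of log-convexity of $\psi''$, and of stochastic matrices to linearize the margin equations, comes from Lyu and Mukherjee.

#### 1.2.2. Sinkhorn's algorithm with zero weights

For KL, Knight (2008) and Qu, Galichon, Gao and Ugander (2023) express the asymptotic rate through the second singular value of the *scaled* matrix. The latter also give global bounds; see He (2026) for more recent ones. Our task is to determine that singular value from the input. He (2025) finds a different transition, at density $1/2$, for worst-case matrices.

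Rudelson, Samorodnitsky and Zeitouni (2016) control scalings under strong vertex expansion. The closest spectral result is that of Kwok, Lau and Ramachandran (2019). They bound the scaling factors and prove linear convergence of a gradient flow when the input has a spectral gap and relative imbalance $O(1/\log n)$. Condition (3) allows constant imbalance.

Duan, Lyu and Powell (2026) treat random matrices with deterministic margins and total mass above $n^{3/2}$. Here the margins are adversarial, and the KL transition occurs at mass $n^{1+o(1)}$.

## 2. Statements of results

**Assumption 2.1.** The entries of $W$ are independent Bernoulli$(d/n)$ variables, where $\log^2n\le d=o(n)$. The numbers $A<s<t<B$ are fixed.

This assumption is in force throughout. Let $\mathcal M$ be the convex set of margins satisfying (3), and put

$$\tau=\phi(t)-\phi(s),\qquad a=a_n=\frac{\tau\log n}{(\log d)^2}.$$

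We write "w.h.p." for "with probability tending to one". Constants $c,C>0$ may depend on $f,s,t$ and other fixed parameters. All estimates are uniform over vertices and margins. The *span* of a vector is its maximum minus its minimum, and $\alpha\oplus\beta$ is the full matrix $(\alpha_i+\beta_j)$.

For positive edge weights $h$, let $h_v=\sum_{u\sim v}h_{uv}$, and let $\lambda(h)$ be the second singular value of $(h_{ij}/\sqrt{h_ih_j})$, with zeros off $E$. If $m$ has a potential $w$, define $\lambda(m)=\lambda(h)$ for $h_{uv}=\psi''(w_u+w_v)$. The following standard linearization explains its role.

**Lemma 2.2 (Local rate).** *Suppose $G$ is connected and $m$ has a potential $(\alpha^*,\beta^*)$. Let $\Delta_k$ be the dual gap of (2). Then $\limsup_k\Delta_k^{1/k}\le\lambda(m)^4$ for all $\alpha_0$ sufficiently near $\alpha^*$. Equality holds for some $\alpha_0$ in every neighborhood of $\alpha^*$.*

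We therefore study

$$\lambda_*=\sup\{\lambda(m): m\in\mathcal M\text{ has a potential}\}.$$

The local rate is dimension-free exactly when $\lambda_*$ stays bounded away from $1$.

### 2.1. The KL divergence

Here $\tau=\log(t/s)$.

**Theorem 2.3 (Exact exponent).** *For the KL divergence, w.h.p. every $m\in\mathcal M$ has a potential, and*

$$\frac{\lambda_*}{1-\lambda_*}=d^{\,(a-1)/2+o(1+a)}.\tag{4}$$

*In particular, $\lambda_*=o(1)$ if $\limsup a<1$, and $\lambda_*=1-o(1)$ if $\liminf a>1$.*

For example, $d=\log^2n$ gives $(1-\lambda_*)^{-1}=n^{(\tau/4+o(1))/\log\log n}$, however close the fixed ratio $t/s$ is to $1$.

The threshold also governs the whole trajectory. Let $\mathbf c^{(k)}$ be the column margin of $(\alpha_k,\beta_k)$, and let $\mathcal E_k=\|\mathbf c^{(k)}-\mathbf c\|_1/\|\mathbf c\|_1$.

**Theorem 2.4 (Non-asymptotic convergence).** *For the KL divergence, the following hold w.h.p.*

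**(i)** *If $\limsup a<1$ and $\alpha_0=0$, then for all $m\in\mathcal M$ and all $k\ge1$,*
$$\mathcal E_k\le d^{-(1-a-o(1))(k-1/2)}.$$

**(ii)** *If $\liminf a>1$, then for every $\alpha_0$ there is $m\in\mathcal M$ such that*
$$\operatorname{span}(\alpha_k-\alpha^*)\ge\tfrac14\quad\text{and}\quad\mathcal E_k\ge n^{-2}\qquad\text{for }1\le k\le d^{(a-1)/2-o(a)}.$$

Since $(1+a)\log d\ge2\sqrt{\tau\log n}$, the delay in (ii) is at least $\exp(c\sqrt{\log n})$. Thus even a bound $\mathcal E_k\le n^C\rho^k$ with fixed $C$ and $\rho<1$ is impossible there.

### 2.2. The binary entropy

Here $\tau=\log\frac{t(1-s)}{s(1-t)}$.

**Theorem 2.5.** *For the binary entropy, the following hold w.h.p.*

**(i)** *If $(s+t)^2<4s$ and $\limsup a<2$, then every $m\in\mathcal M$ has a potential and $\lambda_*\le1-c$.*

**(ii)** *If $\liminf a>2$, then $\lambda_*=1-o(1)$.*

The critical value changes because the obstruction changes. For KL, one edge absorbs almost all the mass at its endpoints. For the binary entropy, the entries adjacent to one edge saturate at $0$ or $1$, which uses the range of the potentials in both directions.

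### 2.3. Contingency tables and sharp bounds on potentials

**Assumption 2.6.** $(A,B)=(0,\infty)$, $\Theta=(-\infty,\theta_\infty)$ with $\theta_\infty\le\infty$, and $\psi''$ is log-convex.

This covers the KL, reverse KL, squared Hellinger and Jensen–Shannon divergences. It also covers contingency tables, where $\theta_\infty=0$ and $\psi''(\theta)=\sum_{j\ge1}je^{j\theta}$.

**Theorem 2.7 (Staircase).** *Suppose Assumption 2.6 holds. Fix an integer $K\ge2$ and $\varepsilon>0$, and set $\theta_-=\phi(s)-K\tau$ and $\theta_+=\phi(t)+K\tau$. The following hold w.h.p.*

**(i)** *If $d^K/n\to\infty$ and $\theta_+<\theta_\infty$, then every $m\in\mathcal M$ has a potential with $\theta_--\varepsilon\le\alpha\oplus\beta\le\theta_++\varepsilon$. Moreover, $\lambda_*\le1-c$.*

**(ii)** *If $d^{K-1}/n\to0$ and $\theta_+<\theta_\infty$, then some $m\in\mathcal M$ has an edge with $\alpha_i+\beta_j\ge\theta_+-\varepsilon$, and some $m\in\mathcal M$ has an edge with $\alpha_i+\beta_j\le\theta_-+\varepsilon$.*

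**(iii)** *If $d^{K-1}/n\to0$ and $\theta_+>\theta_\infty$, then some $m\in\mathcal M$ has a potential, a bridge entry at least $cd$, and $\lambda(m)=1-o(1)$. For contingency tables, $1-\lambda(m)\le C/d$.*

For contingency tables, $\theta_+<\theta_\infty$ reads $(1+1/t)^{K+1}>(1+1/s)^K$. Setting $K=1$ gives the dense condition of Lyu and Mukherjee, shown in the first row below.

| Support | Critical $t$ for $s=1$ | Critical $t/s$ as $s\to\infty$ |
|---|---|---|
| complete | $2.414\ldots$ | $2$ |
| $n^{1/2}\ll d\ll n$ | $1.702\ldots$ | $3/2$ |
| $n^{1/3}\ll d\ll n^{1/2}$ | $1.466\ldots$ | $4/3$ |

For instance, margins in $[1,3/2]$ are uniformly tame when $d\gg\sqrt n$, and are not when $d\ll\sqrt n$. When $d=n^{o(1)}$, part (iii) applies to every fixed $s<t$.

## 3. Analysis

The margin condition lets the span of the potentials grow by $\tau$ for each step away from the bulk of the graph, and there is room for about $\log n/\log d$ steps. We first construct margins that attain this growth. We then state the estimates showing that it cannot be exceeded. Standard facts are collected in Appendix A, and the remaining proofs are in Appendix B.

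For $S\subset V$, let $h(S)=\sum_{v\in S}h_v$, and let $h(S,S^c)$ be the weight of the cut. For every nontrivial $S$ and every row $i$, Appendix A gives

$$1-\lambda(h)\le\frac{2h(S,S^c)}{\min\{h(S),h(S^c)\}},\tag{5}$$

$$\lambda(h)^2\ge\sum_{j\sim i}\frac{h_{ij}^2}{h_ih_j}-\frac{2h_i}{h(V)}.\tag{6}$$

### 3.1. Potentials on a tree

Choose integers $1\le q=o(d)$ and $D\ge1$. Declare row $1$ and its first $q$ neighbors to be *roots*, of depth $0$. Call the $q$ edges joining them *root edges*. Breadth-first search from the roots to depth $D$ extends this star to a tree $T$. A vertex is *clean* if all its edges in $G$ belong to $T$. Put $N=4q(2d)^D$.

**Lemma 3.1.** *If $N=o(n)$, then w.h.p. every vertex of $G$ has $o(d)$ non-tree edges to vertices of $T$. If $Nd^2=o(n)$, then w.h.p. the roots are also clean, and every vertex of depth at most $D-2$ has $o(d)$ unclean children.*

All degrees are $(1+o(1))d$. Hence a vertex of depth less than $D$ has $(1-o(1))d$ children, and every other vertex has $(1-o(1))d$ neighbors outside $T$. We assign depth $D+1$ to the vertices outside $T$.

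Fix $s<s'<t'<t$ and put $\tau'=\phi(t')-\phi(s')$. Let $b_\ell=\phi(t')$ for even $\ell$ and $b_\ell=\phi(s')$ for odd $\ell$. Define

$$2\omega_\ell=b_\ell+(-1)^\ell(D+1-\ell)\tau',\qquad0\le\ell\le D+1.\tag{7}$$

Then $\omega_\ell+\omega_{\ell+1}=b_\ell$ for $\ell\le D$, and $2\omega_{D+1}=b_{D+1}$.

### 3.2. Construction of extremal margins

**Proof of Theorem 2.7 (ii) and (iii).** Take $q=1$ and $D=K-1$, so that $N=o(n)$. Give each vertex of depth $\ell$ the potential $\omega_\ell$.

In case (ii), all sums of two potentials lie in a fixed compact subset of $\Theta$. At every vertex, all but $o(d)$ entries equal $s'$ or $t'$, and the others are bounded. The resulting margin therefore lies in $\mathcal M$. On the root edge the sum is $2\omega_0=\phi(t')+K\tau'$, which is within $\varepsilon$ of $\theta_+$ when $(s',t')$ is near $(s,t)$. Exchanging $s'$ and $t'$ in (7), and hence replacing $\tau'$ by $-\tau'$, gives the other endpoint.

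In case (iii), continuity lets us choose $s',t'$ with $\phi(t')+K\tau'=\theta_\infty$. Let $\delta=(t-t')/2$, and change both root potentials to $\phi(\delta d)/2$. This value tends to $\omega_0=\theta_\infty/2$ from below. Since $\omega_\ell\le\omega_0-\tau'$ for $\ell\ge1$, all sums other than the root sum stay in a fixed compact subset of $\Theta$. The root entry is $\delta d$ and the root averages are $t'+\delta+o(1)$, so the margin lies in $\mathcal M$.

Applying (5) to the pair of roots gives

$$1-\lambda(m)\le\frac{Cd}{\psi''(\phi(\delta d))}+\frac Cn.$$

By log-convexity, the ratio

$$\frac{\psi'(\theta)}{\psi''(\theta)}=\int_0^\infty\frac{\psi''(\theta-x)}{\psi''(\theta)}\,dx$$

is nonincreasing. It tends to zero at $\theta_\infty$, because $\log\psi'$ diverges at this finite point. Thus $d/\psi''(\phi(\delta d))\to0$. For contingency tables, $\psi''(\phi(z))=z(1+z)$, which gives the bound $C/d$. ∎

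**Proof of the lower bound in Theorem 2.3.** By passing to subsequences, we may assume that $d\ge n^c$ or $d=n^{o(1)}$. In the first case $a\to0$, and (6) for a constant potential gives $\lambda_*^2\ge c/d$, as required.

In the second case, let $D$ be the largest odd integer with $(2d)^{D+4}\le n$. Then $D\sim\log n/\log d$, and $Nd^2=o(n)$ for every $q\le d$. Put

$$M_0=e^{(D+1)\tau'/2}=d^{(\tau'/\tau+o(1))a/2},$$

so that $e^{\omega_0}=\sqrt{t'}M_0$.

Entries are now unbounded, so non-tree edges need more care. Delete from $T$ every unclean vertex of even depth, together with its descendants, and call the result $T'$. Assign potentials as follows:

- a non-root vertex of $T'$ at depth $\ell$ receives $\omega_\ell$;
- a vertex outside $T'$ receives $\omega_{D+1}=\frac12\log t'$;
- the roots receive values at most $\omega_0$, chosen below.

Every non-root edge has $Z_e\le t'$. Indeed, an edge at an even-depth vertex of $T'$ is a tree edge, to which (7) applies. Both endpoints of any other edge have potential at most $\frac12\log t'$.

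By Lemma 3.1, each vertex of $T'$ loses only $o(d)$ children, and each vertex outside $T'$ has $o(d)$ neighbors in $T'$. So at every non-root vertex, all but $o(d)$ entries equal $s'$ or $t'$. It remains to check (3) at the roots. Let $\delta=(t-t')/2$.

*Case 1: $t'M_0^2\le\delta d$.* Give all roots potential $\omega_0$, and take $q=\lfloor\delta d/(t'M_0^2)\rfloor$. Then $1\le q=o(d)$, and the root averages lie in $[t'-o(1),t'+\delta+o(1)]$. Since $h=Z$, inequality (6) at row $1$ gives

$$\lambda(m)^2\ge cqM_0^4/d^2-C/n\ge cM_0^2/d.$$

*Case 2: $\eta:=\sqrt d/M_0$ is below a sufficiently small constant.* Take $q=1$, and give both roots potential $\frac12\log(t'd)$. The root entry is $t'd$, and every other entry at a root is $t'\eta$. The root averages are $t'(1+\eta)+o(1)$, so (3) holds. By (5), $1-\lambda(m)\le C\eta$.

If neither case applies, decreasing $D$ by a bounded even number leads to Case 1. We conclude that $\lambda_*/(1-\lambda_*)\ge cM_0/\sqrt d$ in all cases. Finally, let $\tau'\uparrow\tau$. ∎

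**Proof of Theorem 2.5 (ii).** Here $d=n^{o(1)}$. Take $q=1$ and $D$ as at the start of the preceding construction, without deleting vertices. Let $b=(\phi(s')+\phi(t'))/2$ and $z=\psi'(b)$. Give the sign $\zeta=1$ to $\lfloor zd\rfloor$ children of each root, and $\zeta=-1$ to its other children. Descendants inherit the sign. Set $w_v=b/2$ at the roots and outside $T$, and

$$w_v=\frac b2+\zeta_v(-1)^{\ell-1}(D+1-\ell)\frac{\tau'}2\qquad\text{at depth }1\le\ell\le D.$$

All entries lie in $(0,1)$. At a non-root vertex, all but $o(d)$ of them equal $s'$, $t'$ or $z$. The sums between a root and its children are $b\pm D\tau'/2$, so each root has average $z+o(1)$. The margin is therefore in $\mathcal M$.

The root edge has weight $h=\psi''(b)$. The roots are clean and $\psi''(\theta)\le e^{-|\theta|}$, so (5) gives

$$1-\lambda(m)\le Cde^{-D\tau'/2}=Cd^{\,1-(\tau'/\tau+o(1))a/2}.$$

This tends to zero when $\tau'$ is close enough to $\tau$. ∎

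### 3.3. A priori bounds on the potentials

The next two lemmas are deterministic on the high-probability event of Lemma A.1. Let $\sigma=C/\sqrt d$ be as in that lemma.

Write $\Omega=\max\{\operatorname{span}\alpha,\operatorname{span}\beta\}$. Under (3), each row contains an entry at most $t$ and an entry at least $s$. Hence

$$\phi(s)-\Omega\le\alpha\oplus\beta\le\phi(t)+\Omega.\tag{8}$$

The first lemma says that most vertices solve a dense problem, and that the others are controlled by a walk that soon leaves the exceptional set.

**Lemma 3.2 (Propagation from the bulk).** *Fix $\delta>0$. Let $J\subset\Theta$ be a compact interval containing $[\phi(s),\phi(t)]$, with $|\psi'|\le C$ on $J$. Suppose that the slopes of the chords of $\psi'$ joining $J$ to $[\phi(s),\phi(t)]$ lie within a factor $L\le1/(2\sigma)$ of one another. Let $w$ be a potential for some $m\in\mathcal M$, with all entries of $\alpha\oplus\beta$ in $J$. Then there is $U\subset V$ with $|U|\le Cn/d$ such that:*

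**(i)** *The full matrix $(\psi'(\alpha_i+\beta_j))_{i,j\notin U}$ has row and column averages in $[s-\delta,t+\delta]$.*

**(ii)** *If $\Omega_0$ is the larger span of $\alpha$ and $\beta$ outside $U$, then for every integer $\ell\ge0$,*
$$\Omega\le\Omega_0+\ell\tau+C|J|d^{-1/2}\big(L+\sqrt n(L\sigma)^\ell\big).$$

For KL near the threshold, the chord slopes vary too much for this lemma. We use the product structure instead. A bar denotes the mean of a vector, and $\|\cdot\|$ is the Euclidean or operator norm.

**Lemma 3.3 (KL rate).** *Suppose $Z_{ij}=x_iy_j$, with $x,y>0$, has margins satisfying (3) for some fixed $0<s_0<t_0$. Let $M=\max\{\|x\|_\infty/\bar x,\|y\|_\infty/\bar y\}$. Then $\|x\|\le C\sqrt n\,\bar x$, $\|y\|\le C\sqrt n\,\bar y$, and*

$$\frac{\lambda(Z)}{1-\lambda(Z)}\le CM\sqrt{\frac{\log n}d}.$$

The entries of $Z$ can be as large as $M^2$, but the bound is linear in $M$. This is what makes the threshold sharp.

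## 4. Conclusion

Under the margin bounds (3), the positivity hypothesis of Choudhary and Lyu can be replaced by a random support down to a degree that depends strongly on the divergence. For KL, both the local rate and convergence from zero obey this threshold. For the other divergences, our positive results concern the potentials and the local rate.

Two questions remain. The first is the behavior inside the critical windows. The second is whether a carefully designed $d$-regular support can beat these thresholds, since our lower bounds use the tree-like neighborhoods of a random graph.

## References

- Barvinok, A. (2010). What does a random contingency table look like? *Combin. Probab. Comput.* 19.
- Choudhary, R. and Lyu, H. (2025). Linear convergence of Sinkhorn's algorithm for generalized static Schrödinger bridge. *ICML*, PMLR 267.
- Dittmer, S., Lyu, H. and Pak, I. (2020). Phase transition in random contingency tables with non-uniform margins. *Trans. Amer. Math. Soc.* 373.
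- Duan, D., Lyu, H. and Powell, W. (2026). Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.
- He, K. (2025). Phase transition of the Sinkhorn-Knopp algorithm. arXiv:2507.09711.
- He, K. (2026). Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.
- Knight, P. (2008). The Sinkhorn–Knopp algorithm: convergence and applications. *SIAM J. Matrix Anal. Appl.* 30.
- Kwok, T. C., Lau, L. C. and Ramachandran, A. (2019). Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213.
- Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.
- Lyu, H. and Mukherjee, S. (2024). Large random matrices with given margins. arXiv:2407.14942.
- Qu, Z., Galichon, A., Gao, W. and Ugander, J. (2023). On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.
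- Rudelson, M., Samorodnitsky, A. and Zeitouni, O. (2016). Hafnians, perfect matchings and Gaussian matrices. *Ann. Probab.* 44.
- Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Comput.* 82.

## A. Background

**Spectral facts.** The number $\lambda(h)$ is the second largest eigenvalue of the walk with edge weights $h$. Therefore

$$1-\lambda(h)=\min_{\xi\text{ nonconstant}}\frac{\sum_{uv\in E}h_{uv}(\xi_u-\xi_v)^2}{\min_{b\in\mathbb R}\sum_vh_v(\xi_v-b)^2}.\tag{9}$$

Taking $\xi=1_S$ gives (5). Removing the leading singular component from row $i$ of $(h_{ij}/\sqrt{h_ih_j})$ gives (6).

We also use Cheeger's inequality (Sinclair and Jerrum, 1989): if $h(S,S^c)\ge\Phi\min\{h(S),h(S^c)\}$ for all $S$, then $1-\lambda(h)\ge\Phi^2/2$.

**Random graphs.** Let $P$ be the transition matrix of the simple random walk on $G$. Let $e(S)$ count the edges inside $S$, and put $n_0=n\log n/d$. We use the binomial bound $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\mathbb EX$.

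**Lemma A.1.** *W.h.p., all degrees are $(1+o(1))d$, $\|W-\frac dn\mathbf1\mathbf1^\top\|\le C\sqrt d$, and the following hold for some $\sigma=C/\sqrt d$.*

**(a)** *If $|S|\le n_0$, then $e(S)\le4|S|\log n$.*

**(b)** *If $|S|\le n$, then at least $d|S|/3$ edges leave $S$. In particular, $G$ is connected.*

**(c)** *Every function $z$ on one side of $G$ satisfies $\|Pz-\bar z\|\le\sigma\|z\|$.*

**(d)** *If $Q$ is stochastic, $Q\le LP$ entrywise and $L\sigma\le1/2$, then each row of $Q^\ell$ has norm at most $2Ln^{-1/2}+(L\sigma)^\ell$.*

*Proof.* The degree estimate follows from Chernoff's bound. Theorem 5.2 of Lei and Rinaldo (2015) states that a graph on $\nu$ vertices, with independent edges of probabilities at most $p$ and $\nu p\ge\log\nu$, has centered adjacency matrix of norm $O(\sqrt{\nu p})$ w.h.p. This gives the norm estimate.

For (a), a set of size $j\le n_0$ spans at most $j\log n/4$ edges in expectation. The failure probability is therefore at most $\sum_{j\ge1}(2n)^j2^{-4j\log n}=o(1)$.

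The normalized matrix of $W$ is within $\sigma$ of a rank-one matrix, so its second singular value is at most $\sigma$. Then (9) with $\xi=1_S$ gives (b). For (c), write $Pz-\bar z=P(z-\bar z)$ and note that $\mathbf1\mathbf1^\top$ annihilates $z-\bar z$.

By duality, (c) gives $\|\mu P\|\le n^{-1/2}+\sigma\|\mu\|$ for every probability vector $\mu$ on one side. Thus $\|\mu Q\|\le Ln^{-1/2}+L\sigma\|\mu\|$, and iteration gives (d). ∎

## B. Postponed proofs

From now on, $n$ is large. Except in the next two proofs, we work on the event of Lemma A.1.

**Proof of Lemma 2.2.** By the implicit function theorem, the map $\alpha_{k-1}\mapsto\alpha_k$ is $C^1$ near $\alpha^*$, and its derivative there is the two-step walk with weights $h$. The map commutes with adding constants. Modulo constants, its derivative is self-adjoint and positive semidefinite in the $h$-weighted norm, with largest eigenvalue $\lambda^2<1$. The errors $e_k$ of a nearby trajectory therefore satisfy $\limsup\|e_k\|^{1/k}\le\lambda^2$.

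If $\lambda>0$, write $e=e'+e''$, where $e'$ is the projection on the top eigenspace. Near zero, the cone $\|e''\|\le\|e'\|$ is invariant, and in it $\|e'_{k+1}\|/\|e'_k\|\to\lambda^2$. This gives equality for nonzero starting errors in the cone.

Finally, the dual Hessian is negative definite modulo the shifts $(\alpha+b,\beta-b)$. Hence $\Delta_k$ lies between constant multiples of $\|e_k\|^2$ and $\|e_{k-1}\|^2$, with constants depending on the instance. ∎

**Proof of Lemma 3.1.** When the search processes a vertex, reveal only its pairs with undiscovered vertices. Each revealed pair is then a tree edge or a non-edge. Conditionally on the search, the other pairs are independent Bernoulli variables. W.h.p. every vertex has at most $2d$ children, and so $|T|\le N$. Condition on such an outcome.

The number of non-tree edges from a given vertex to $T$ is dominated by $\mathrm{Bin}(N,d/n)$. It exceeds $6Nd/n+4\log n=o(d)$ with probability at most $n^{-2}$. A union bound proves the first claim.

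A vertex of depth less than $D$ has all its neighbors in $T$. So for a vertex of depth at most $D-2$, the number of unclean children is dominated by $\mathrm{Bin}(2dN,d/n)$. This has mean $o(d)$, and the same argument applies. The probability that some root is unclean is at most $(q+1)Nd/n=o(1)$. ∎

**Lemma B.1 (Continuation).** *Let $J_0\subset\operatorname{int}J$ be compact intervals in $\Theta$, with $\phi(s)\in J_0$. Suppose that every potential with margin in $\mathcal M$ and $\alpha\oplus\beta$ valued in $J$ has $\alpha\oplus\beta$ valued in $J_0$. Then every $m\in\mathcal M$ has such a potential.*

*Proof.* The set of margins with such a potential is nonempty, since we may take $w\equiv\phi(s)/2$. It is closed, by compactness after fixing one coordinate of $\alpha$. The derivative of $w\mapsto m$ has quadratic form $\sum h_{uv}(\xi_u+\xi_v)^2$, which is positive definite modulo shifts. The inverse function theorem and the hypothesis therefore show that the set is open in $\mathcal M$. Since $\mathcal M$ is connected, the claim follows. ∎

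**Lemma B.2 (Gap criterion).** *Suppose that $h_v\le Cd$ for all $v$, and that $h_e\ge c$ on all edges avoiding a set $U$ with $|U|\le Cn/d$. Suppose also that $h(S,S^c)\ge c\,h(S)$ whenever $|S|\le n_0$. Then $\lambda(h)\le1-c'$ for a constant $c'>0$.*

*Proof.* If $n_0\le|S|\le n$, Lemma A.1(b) gives

$$h(S,S^c)\ge c\,(d|S|/3-2d|U|)\ge cd|S|/4\ge\frac c{4C}h(S).$$

Every cut has a side with at most $n$ vertices, so Cheeger's inequality applies. ∎

**Proof of Lemma 3.2.** Order each side by the value of $w$, and fix a small $\delta'>0$. Choose $O(1/\delta')$ initial segments, including the empty and full ones, whose consecutive sizes differ by at most $\delta'n$. For each segment, Lemma A.1(c) shows that at most $\sigma^2n/\delta'^2$ opposite vertices have a proportion of neighbors in it differing from its density by more than $\delta'$. Let $U$ consist of all these vertices.

A vertex $v\notin U$ sees every initial segment in the correct proportion up to $2\delta'$. Deleting $U$ changes the densities by $o(1)$. The function $u\mapsto\psi'(w_v+w_u)$ is monotone in the chosen order and bounded by $C$. Summation by parts shows that its average over the neighbors of $v$ is within $6C\delta'$ of its average over all opposite vertices outside $U$. This proves (i).

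For (ii), put $b_v=\phi(\hat m_v)$. The margin equation is

$$\sum_{u\sim v}\big(\psi'(w_v+w_u)-\psi'(b_v)\big)=0.$$

Write each term as a chord slope times $w_v+w_u-b_v$, using the derivative for a degenerate chord. This gives $w=b-Qw$ for a stochastic matrix $Q\le LP$. Consequently,

$$w=\sum_{j<\ell}(-Q)^jb+(-Q)^\ell w.$$

Each term of the sum has span at most $\tau$. By Lemma A.1(d) and Cauchy–Schwarz, every row of $Q^\ell$ gives $U$ mass at most

$$p=Cd^{-1/2}\big(L+\sqrt n(L\sigma)^\ell\big).$$

The rows indexed by one side are all supported on a single side, where $w$ has span at most $|J|$. So $Q^\ell w$ has span at most $\Omega_0+2p|J|$ on each side. ∎

**Proof of Theorem 2.7 (i).** We may assume $\theta_++2\varepsilon<\theta_\infty$. Take $J=[\theta_--2\varepsilon,\theta_++2\varepsilon]$, for which $L=O(1)$, and consider a potential as in Lemma 3.2.

Let $i,i'\notin U$ be rows with $p=\alpha_{i'}-\alpha_i\ge0$. The map $z\mapsto\psi'(\phi(z)+p)$ has derivative $\psi''(\phi(z)+p)/\psi''(\phi(z))$, so it is increasing and convex on its domain. It sends the entries of row $i$ of the full matrix to those of row $i'$. Jensen's inequality and Lemma 3.2(i) give

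$$\psi'(\phi(s-\delta)+p)\le t+\delta.$$

The same argument applies to columns, so $\Omega_0\le\phi(t+\delta)-\phi(s-\delta)$.

Apply Lemma 3.2(ii) with $\ell=K-1$. Its error term is $O(d^{-1/2}+\sqrt{n/d^K})=o(1)$. For small $\delta$ we obtain $\Omega\le K\tau+\varepsilon$. By (8), $\alpha\oplus\beta$ is valued in $[\theta_--\varepsilon,\theta_++\varepsilon]$, and Lemma B.1 applies.

The weights $h$ now lie between two positive constants. Comparison with unit weights in (9) gives $\lambda_*\le1-c$. ∎

**Proof of Theorem 2.5 (i).** We use the following dense bound (Lyu and Mukherjee, 2024; Choudhary and Lyu, 2025, Theorem 2.7 with $\kappa=B=1$). If $0<s_0<t_0<1$, $(s_0+t_0)^2<4s_0$, and a full rectangular matrix $(\psi'(\alpha_i+\beta_j))$ has row and column averages in $[s_0,t_0]$, then $|\alpha_i+\beta_j|\le C(s_0,t_0)$.

Apply Lemma 3.2 with $J=[-\log n,\log n]$, for which we may take $L=C\log n$. For small $\delta$, the dense bound gives $|\alpha_i+\beta_j|\le C$ outside $U$.

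Since $a$ is bounded, $\log d\ge c\sqrt{\log n}$, and so $L\sigma=d^{-1/2+o(1)}$. Let $\ell$ be least with $(L\sigma)^\ell\le n^{-1/2}$. The error term in Lemma 3.2(ii) is $o(1)$, and

$$\Omega\le(1+o(1))\frac{\tau\log n}{\log d}+C=(a+o(1))\log d.$$

The middle expression is $O(\sqrt{\log n})$. Thus (8) and Lemma B.1, with $J_0=J/2$, give such a potential for every $m\in\mathcal M$.

Here $h_e=Z_e(1-Z_e)\le1/4$. At a given vertex, either all sums $w_u+w_v$ are at most $\Omega/2$, or all are at least $-\Omega/2$. In the first case $1-Z_e\ge\frac12e^{-\Omega/2}$ on its edges. In the second, $Z_e\ge\frac12e^{-\Omega/2}$. Hence

$$h_v\ge\tfrac12\min\{s,1-t\}\,e^{-\Omega/2}\deg v\ge d^{1-a/2-o(1)}\gg\log n.$$

If $|S|\le n_0$, the edges inside $S$ have total weight at most $|S|\log n=o(h(S))$. Lemma B.2 completes the proof. ∎

**Proof of Lemma 3.3.** *Step 1: the bulk.* The hypothesis says that the entries of $x\,Py$ and $y\,Px$ lie in $[s_0,t_0]$. By Jensen's inequality,

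$$x\le\frac{t_0}{Py}\le t_0P(1/y)\le\frac{t_0}{s_0}P^2x.\tag{10}$$

Lemma A.1(c) gives $\|P\|\le2$ and hence $\|P^2x-\bar x\|\le2\sigma\|x\|$. Taking norms in (10) yields $\|x\|\le C\sqrt n\,\bar x$. The same holds for $y$.

The mean of $x\,Py$ is therefore $(1+O(\sigma))\bar x\bar y$. After rescaling $(x,y)$ to $(bx,y/b)$, we may assume $\bar x=\bar y\asymp1$. All coordinates of $x$ and $y$ then lie in $[c/M,CM]$. By Lemma A.1(c), $Px$ and $Py$ lie in $[c,C]$ outside a set $U$ of size at most $Cn/d$. So do $x$ and $y$.

*Step 2: an upper bound on $\lambda$.* The degrees of $Z$ are of order $d$. Subtracting a rank-one matrix gives

$$\lambda(Z)\le\frac Cd\Big\|\operatorname{diag}(x)\Big(W-\frac dn\mathbf1\mathbf1^\top\Big)\operatorname{diag}(y)\Big\|.$$

Split the rows and columns according to membership in $U$. The three blocks other than $U\times U$ have norm at most $CM\sqrt d$. In the last block, the rank-one term has norm at most

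$$\frac dn\cdot C\sqrt n\cdot CM\sqrt{|U|}\le CM\sqrt d.$$

It remains to bound $Z$ on $U$. By Lemma A.1(a), every nonempty subset of $U$ has a vertex of induced degree at most $8\log n$. Deleting such vertices successively assigns each edge to one endpoint, with at most $8\log n$ edges per vertex.

The entries assigned to rows form a matrix with row sums at most $CM^2\log n$ and column sums at most $Cd$. By Schur's test, its norm is at most $CM\sqrt{d\log n}$. The entries assigned to columns are treated symmetrically. Thus $\lambda(Z)\le CM\sqrt{\log n/d}$.

*Step 3: a lower bound on the gap.* Put

$$\gamma=\min\{1,M^{-1}\sqrt{d/\log n}\},\qquad h_e=Z_e+\min\{1,Z_e/\gamma\}.$$

Then $Z\le h\le2Z/\gamma$, so (9) gives $1-\lambda(Z)\ge\frac\gamma2(1-\lambda(h))$. We have $h_v\le Cd$, and $h_e\ge c$ on edges avoiding $U$. To apply Lemma B.2, it suffices to show that $h(S,S^c)\ge cd|S|$ for $|S|\le n_0$.

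Fix small constants $c_1,c_2$. Let $S_1\subset S$ consist of the vertices whose coordinate in $(x,y)$ is at least $c_1\sqrt{d/\log n}$. Every edge at $S_1$ has $Z_e\ge c\gamma$, and hence $h_e\ge c$.

If $|S_1|\ge c_2|S|$, at least $d|S_1|/2-2e(S)\ge cd|S|$ such edges leave $S$. Otherwise, the $Z$-weight inside $S$ is at most

$$2t_0d|S_1|+e(S)\,c_1^2d/\log n\le(2t_0c_2+4c_1^2)\,d|S|\le s_0d|S|/8.$$

The margins in $S$ sum to at least $s_0d|S|/2$, so $Z(S,S^c)\ge s_0d|S|/4$.

This proves $1-\lambda(Z)\ge c\gamma$. If $\gamma=1$, combine it with Step 2. If $\gamma<1$, combine it with $\lambda\le1$. ∎

**Proof of the upper bound and existence in Theorem 2.3.** Let $\ell_0$ be least with $\sigma^{2\ell_0}\le n^{-1/2}$, and put

$$M_1=(t/s)^{\ell_0}\le Cd^{(1+o(1))a/2}.$$

Let $(x,y)=(e^\alpha,e^\beta)$ have margin in $\mathcal M$. Iterate (10), and apply Lemma A.1(d) with $Q=P$. This gives

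$$x\le M_1P^{2\ell_0}x\le3M_1n^{-1/2}\|x\|\le CM_1\bar x,$$

and likewise for $y$. By Step 1 above, $x_iy_j\in[cM_1^{-2},CM_1^2]$ for all pairs, so Lemma B.1 gives existence. Lemma 3.3 gives

$$\frac{\lambda_*}{1-\lambda_*}\le C\Lambda,\qquad\Lambda:=M_1\sqrt{\log n/d}.\tag{11}$$

Since $\log\log n=o((1+a)\log d)$, this is the upper bound in (4). ∎

**Proof of Theorem 2.4 (i).** Here $\Lambda\le d^{-(1-a-o(1))/2}=o(1)$. Write the half-steps as $z_0=1$ and $z_{p+1}=\hat m/Pz_p$, on alternating sides. Thus $z_{2k}=e^{\alpha_k}$ and $z_{2k-1}=e^{\beta_k}$.

The matrix formed from $(z_p,z_{p+1})$ has margin $m$ on the side of $z_{p+1}$. On the other side it has margin $m\varrho_p$, where $\varrho_p=z_p/z_{p+2}$. Let $Q_p$ be its walk and $\lambda_p$ its normalized second singular value. Direct substitution gives

$$\varrho_{p+1}=Q_p(1/\varrho_p).$$

Since $\varrho_0$ is valued in $[s/t,t/s]$, so is every $\varrho_p$. Hence Lemma 3.3 applies to every consecutive pair, with $s_0=s^2/t$ and $t_0=t^2/s$.

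Define $\chi_p^2=\sum m(\varrho_p-1)^2/\sum m$, summing over the side of $z_p$. The function $1/\varrho_p-1$ has mean zero under the weights $m\varrho_p$. Therefore

$$\chi_{p+1}\le\sqrt{t/s}\,\lambda_p\chi_p,\qquad\chi_0\le t/s.\tag{12}$$

We prove $\lambda_p\le C\Lambda$ by induction. Suppose $\sqrt{t/s}\,\lambda_j\le1/2$ for $j<p$. Then $\chi_j\le C2^{-j}$ for $j\le p$. Cauchy–Schwarz and the norm bound in Lemma 3.3 give

$$\bar z_j=\overline{z_{j+2}\varrho_j}\le(1+C\chi_j)\,\bar z_{j+2}.$$

Multiplying these inequalities shows that $\bar z_{j-2\ell}\le C\bar z_j$ whenever $2\ell\le j\le p+1$.

As in (10), $z_{j+2}\le(t/s)P^2z_j$ for all $j$. For $j\in\{p,p+1\}$, take $\ell=\min\{\ell_0,\lfloor j/2\rfloor\}$. Then

$$z_j\le M_1P^{2\ell}z_{j-2\ell}\le CM_1\bar z_{j-2\ell}\le CM_1\bar z_j.$$

The middle inequality follows from Lemma A.1(d) if $\ell=\ell_0$. Otherwise it follows from $z_0=1$ and $s\le z_1\le t$.

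Lemma 3.3 now gives $\lambda_p\le C\Lambda$, with $C$ independent of $p$. Since $\Lambda=o(1)$, the induction closes. By (12), $\mathcal E_k\le\chi_{2k-1}\le(C\Lambda)^{2k-1}$. ∎

**Proof of Theorem 2.4 (ii).** Take $\tau'$ close enough to $\tau$ that $\eta=\sqrt d/M_0\to0$. Let $w$ be the potential from Case 2 in Section 3.2. Obtain $\tilde w$ by adding $\log2$ at the row root and subtracting $\log2$ at the column root. The root entry is unchanged, and each entry that changes is $O(\eta)$. The two margins therefore satisfy

$$\|\log m-\log\tilde m\|_\infty\le C\eta,$$

and both have averages in $[s'-o(1),t'+o(1)]$.

Run (2) for both margins from the given $\alpha_0$. Each half-step is nonexpansive in the supremum norm of the potentials, so $\|\alpha_k-\tilde\alpha_k\|_\infty\le Ck\eta$. The difference of the two exact row potentials has span $\log2$. At time $k_1=\lfloor c/\eta\rfloor$, one run therefore has error of span at least $1/4$. Call its margin $m$.

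A full iteration preserves order and commutes with constants, so the span of the error is nonincreasing. The lower bound thus holds for all $k\le k_1$.

Suppose $\mathcal E_k<n^{-2}$ for some $1\le k\le k_1$. The margin $m'$ of $(\alpha_k,\beta_k)$ then satisfies $\|m'-m\|\le Cd/n$, and so lies in $\mathcal M$. Along the segment from $m'$ to $m$, potentials exist and are differentiable modulo shifts. At each point, choose the shift in the derivative so that $(\dot\alpha,-\dot\beta)$ has $h$-weighted mean zero. By (9),

$$cd(1-\lambda_*)\|\dot w\|^2\le\sum_{uv\in E}h_{uv}(\dot w_u+\dot w_v)^2=\langle\dot w,m-m'\rangle.$$

By (11), $1-\lambda_*\ge n^{-o(1)}$. Hence $\operatorname{span}\dot\alpha\le n^{-1+o(1)}$. Integrating along the segment contradicts $\operatorname{span}(\alpha_k-\alpha^*)\ge1/4$.

Letting $\tau'\uparrow\tau$ gives $k_1\ge d^{(a-1)/2-o(a)}$. ∎
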